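# Sharp limits of group effect selection with weak factors in Gaussian linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many correlated groups of variables can be adjusted for one another when their latent factors may be too weak for principal component analysis. We study linear regression on group factors with $n$ samples, group sizes proportional to $n$, and white Gaussian idiosyncratic noise of known variance. At most $s$ groups are active, and the sparse eigenvalues of the factor correlation matrix lie in $[1-r,1+r]$. The number of factors per group and the logarithm of the number of groups are $n^{o(1)}$.

If every factor exceeds the spectral detection threshold by a fixed ratio, the group effects can be estimated consistently for $s\le n^{1-c}$. If the factors need only reach a fixed fraction of that threshold, however close to one, uniform consistency is possible if and only if $s=n^{o(1)}$. In this second case, for $\log\log n\ll\log s\ll\log n$, the smallest effect that can be selected without false positives is
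$$\exp\Big\{-\Big(\frac12+o(1)\Big)\operatorname{arcosh}(1/r)\,\frac{\log n}{\log s}\Big\},$$
and a polynomial-time method attains it. In the same case, with $n^\beta$ groups that may all be active and $1/(k+1)<\beta<1/k$, the optimal relative error for the explained variance is exactly $1/T_k(1/r)$, where $T_k$ is the Chebyshev polynomial.

## Introduction

A gene set can be associated with an outcome merely because it is correlated with another set that matters. Group selection is meant to separate such marginal associations from direct effects. The factor-augmented group effect selection (FAGES) method of Yang [1] replaces each large group by its leading principal components and fits a penalized regression on them. Its theory allows $o(\sqrt n)$ active groups and assumes pervasive factors. Its implementation counts factors conservatively, partly through an eigenvalue cutoff of about $1+\sqrt{p/n}$ for a group of $p$ variables.

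At the population level, this cutoff is the Baik–Ben Arous–Péché threshold. Below it, the leading principal components are asymptotically orthogonal to the factors [2–4]. A factor below the threshold can still have a large effect on the outcome, and can make other groups look relevant. This raises the question of whether any method can recover direct effects when many groups may contain such factors.

Most work on weak factors concerns factors that remain estimable, either by principal components [5,6] or after supervised screening [7,8]. Zhu [9] gives impossibility results for entries of the common component. The closest work to ours is that of Kong and Valiant [10], who estimate explained variance by polynomial approximation when $d\gg n$ predictors have an unknown, well-conditioned covariance. They show that accuracy $\delta$ requires about $d^{1-\Theta(1/\log(1/\delta))}$ samples. With $d\asymp sn$, their bound involves the same ratio $\log n/\log s$ as ours. It does not settle the grouped problem, in which each group has only $O(n)$ variables and low-rank structure. Indeed, Theorem 4 shows that the obstruction disappears above the threshold, although $d/n$ is unchanged.

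We answer the question for the Gaussian linear model in conditions (A1)–(A5) below. As the minimum factor strength crosses the threshold, the number of active groups that can be handled drops from $n^{1-o(1)}$ to $n^{o(1)}$. Below the threshold we find the sharp constant in the exponent of the selection boundary, and it does not depend on the factor strength. For polynomially many groups we find the exact limiting relative error for the explained variance, which jumps at $n^{1/2},n^{1/3},n^{1/4},\dots$ groups. The lower bounds apply to all procedures, regardless of computing cost.

## Materials and Methods

### Notation

We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|\xi\|_{L^q}=(\mathrm E|\xi|^q)^{1/q}$. The symbol $\top$ means transposition without complex conjugation. A standard normal matrix has independent $\mathcal N(0,1)$ entries. Positive constants $c,C$ depend only on fixed model and tuning parameters and may change from line to line.

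### Background

#### Group factor model

For $j=1,\dots,J$ we observe an $n\times p_j$ matrix
$$X_j=B_j+E_j,\qquad B_j=F_j\Lambda_j^\top ,\tag{1}$$
where the factors $F_j$ and loadings $\Lambda_j$ are fixed and unknown. If $d$ is a nonzero singular value of $B_j$, we call $t=d^2/\sqrt{np_j}$ a **strength** of group $j$. The corresponding eigenvalue of $\mathrm E X_j^\top X_j/n$ is $1+t\sqrt{p_j/n}$ under unit noise, so the spectral threshold is $t=1$.

Let $\mathcal V_j$ be the column space of $B_j$. Let $P_j$ and $P_T$ be the orthogonal projections onto $\mathcal V_j$ and $\sum_{j\in T}\mathcal V_j$.

#### Group effects

The response is
$$y=\eta+\sigma\varepsilon,\qquad \eta=\sum_{j=1}^J\eta_j,\qquad \eta_j\in\mathcal V_j .\tag{2}$$
The effect of group $j$ is $z_j=|\eta_j|/\sqrt n$, the quantity estimated by the averaged group effect of [1]. Write $z=(z_1,\dots,z_J)$. The active set is $S=\{j:z_j>0\}$, and the explained variance is $R=|\eta|^2/n$. Throughout,
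$$v=y/\sqrt n,\qquad N=s\,(1+\lceil\log^2n\rceil).$$

### Statistical methodology

The method takes as inputs the bounds $s,\tau,r,\Gamma$ of conditions (A1)–(A4) and a small constant $\kappa\in(0,1/4)$. It does not need $\sigma$ or the numbers of factors.

#### Representation

We represent each group by a random matrix that can stand in for $P_j$ inside polynomials. Draw independent standard normal matrices $Z_j,Z_j'$ and set
$$X_j^\pm=\frac{X_j\pm Z_j}{\sqrt2},\qquad A_j=\Big(I+\frac{X_j^{+\top}X_j^+}{n}\Big)^{-1/2},\qquad W_j=\frac{(X_j^-+\mathrm iZ_j')A_j}{\sqrt n}.$$
The first step is Gaussian data splitting [11]. The matrix $A_j$ shrinks strong factors to bounded size. The imaginary noise is the corrected-score device of Novick and Stefanski [12].

Put $b=2+\sqrt\Gamma$, $C_0=(1+b)^2$ and $c_0=\tau/\{2\tau+2\sqrt\Gamma(1+2b^2)\}$. Choose an integer $d_0$ with $(1-c_0/C_0)^{d_0}\le\kappa$, and define
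$$f(x)=1-(1-x/C_0)^{d_0},\qquad \hat\Pi_j=f(W_jW_j^\top),\qquad \hat\Pi_T=\sum_{j\in T}\hat\Pi_j .$$

#### Estimation and selection

We adjust for a set $T$ of groups by Chebyshev iteration [13], stopped early. Let $\lambda_-=(1-\kappa)(1-r)$, $\lambda_+=1+r$, and define $\omega_0>0$ by $\cosh\omega_0=(\lambda_++\lambda_-)/(\lambda_+-\lambda_-)$. Set
$$h_L(x)=\frac{1}{\cosh L\omega_0}\,T_L\Big(\frac{\lambda_++\lambda_--2x}{\lambda_+-\lambda_-}\Big),\qquad u_L(x)=\frac{1-h_L(x)}{x}.$$
Then $h_L(0)=1$ and $|h_L|\le1/\cosh L\omega_0$ on $[\lambda_-,\lambda_+]$. With
$$L=\big\lfloor(\tfrac12-\kappa)\log n/\log N\big\rfloor-2,$$
define the screening and effect scores
$$\hat g_j(T)=\big|v^\top h_L(\hat\Pi_T)\hat\Pi_j^2h_L(\hat\Pi_T)v\big|^{1/2},\qquad \hat z_j(T)=\big|v^\top u_L(\hat\Pi_T)\hat\Pi_j^2u_L(\hat\Pi_T)v\big|^{1/2}.\tag{3}$$

The search is a group version of generalized orthogonal matching pursuit [14].

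1. Start from $T=\emptyset$.
2. Repeat $\lceil\log^2n\rceil$ times: add the $s$ groups outside $T$ with the largest $\hat g_j(T)$, or all remaining groups if fewer are left.
3. Report $\hat z_j=\hat z_j(T)$ for $j\in T$, and $\hat z_j=0$ otherwise.

If $L<1$, the method with scores (3) simply reports $\hat z=0$. The number of arithmetic operations is polynomial in $n$ and $J$.

### Large sample property

Fix $\Gamma\ge1$, $\tau>0$ and $r\in(0,1)$. Let $\mathcal P_n$ be the class of models (1)–(2) satisfying the following conditions.

**(A1)** $E_1,\dots,E_J,\varepsilon$ are independent and standard normal, $\Gamma^{-1}\le p_j/n\le\Gamma$, and $\sigma\in(0,1]$ is unknown.

**(A2)** Each $B_j$ has rank $K_j\in\{0,\dots,K\}$, and all its strengths are at least $\tau$.

**(A3)** For every $T$ with $|T|\le N$ and all $x_j\in\mathcal V_j$,
$$(1-r)\sum_{j\in T}|x_j|^2\le\Big|\sum_{j\in T}x_j\Big|^2\le(1+r)\sum_{j\in T}|x_j|^2.$$

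**(A4)** $|S|\le s$ and $R\le1$.

**(A5)** $1\le s\le J$, $K\ge1$, and $K+\log J=n^{o(1)}$.

Condition (A2) puts no upper bound on strengths, so pervasive and weak factors may be mixed. Condition (A3) is a block restricted isometry condition [15], and any constant $r<1$ is allowed. Write
$$\omega=\operatorname{arcosh}(1/r),\qquad \psi_n(x)=\exp\Big\{-\frac{\omega\log n}{2\log x}\Big\}.$$
A selector $\hat S$ **succeeds at level** $\delta$ if $\{j:z_j\ge\delta\}\subseteq\hat S\subseteq S$.

**Theorem 1 (attainable accuracy).** *Let $\tau>0$ and $\gamma\in(0,1)$. If $\kappa$ is small enough, there is a constant $C$ such that the estimator based on (3) satisfies*
$$|\hat z-z|\le\bar\delta_n:=C\,\psi_n(N)^{1-\gamma}$$
*with probability tending to one, uniformly over $\mathcal P_n$. On this event, $\hat S=\{j:\hat z_j>\bar\delta_n\}$ succeeds at level $3\bar\delta_n$.*

**Theorem 2 (matching lower bound).** *Let $\tau<1$, $\gamma>0$ and $\log s/\log\log n\to\infty$. There is $c>0$ such that, with $\underline\delta_n=c\,\psi_n(s)^{1+\gamma}$,*
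$$\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup_{\mathcal P_n}\ \Pr(\hat S\text{ does not succeed at level }\underline\delta_n)\ge\tfrac12 .$$
*This remains true on the subclass in which all $K_j\le1$ and every active group has $z_j\ge\underline\delta_n/\sqrt s$.*

When $\log\log n\ll\log s\ll\log n$, we have $\log N\sim\log s$ and $\psi_n(s)\to0$. The two theorems then identify the selection boundary as $\psi_n(s)^{1+o(1)}$.

For polynomially many groups, the limiting error for $R$ can be computed exactly. Call $\rho\ge0$ an **attainable relative error** if some estimator satisfies $|\hat R-R|\le\rho R+o_P(1)$ uniformly over $\mathcal P_n$.

**Theorem 3 (exact limiting error).** *Let $\tau<1$ and $J=s=\lfloor n^\beta\rfloor$, where $1/(k+1)<\beta<1/k$ for an integer $k\ge1$. The infimum of the attainable relative errors is*
$$\frac1{\cosh k\omega}=\frac1{T_k(1/r)} .$$

**Theorem 4 (above the threshold).** *Let $\tau>1$ and $\nu_n:=\{N(K+\log J)/n\}^{1/2}\to0$. The same search, with the scores (8) below, satisfies $|\hat z-z|\le C\nu_n$ with probability tending to one, uniformly over $\mathcal P_n$. If $J=s$, then $R$ can be estimated with error $O_P(\nu_n)$.*

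**Corollary (phase transition).** *If $\tau<1$, then $z$ can be estimated consistently and uniformly over $\mathcal P_n$, in the Euclidean or the maximum norm, if and only if $s=n^{o(1)}$. If $\tau>1$, this is possible whenever $s\le n^{1-c}$ for a fixed $c>0$.*

The positive statements follow from Theorems 1 and 4. If $s\ge n^c$ along a subsequence, then $\underline\delta_n$ is bounded away from zero along it. Thresholding a consistent estimator would then contradict Theorem 2.

## Results

We illustrate the theorems in three settings, all with $\tau<1$. The statements are analytic consequences of the theory; no numerical experiments are reported.

### Example 1: Marginal and direct effects

By Lemma 2 below, $\hat g_j(\emptyset)^2$ estimates a number between $(1-\kappa)^2|P_jv|^2$ and $|P_jv|^2$. Its error is $n^{-1/2+o(1)}$, uniformly in $j$. Marginal associations of size $n^{-1/4+\gamma}$ are therefore detectable for every $s$.

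Direct effects behave differently. Take $s=\lfloor n^{0.01}\rfloor$ and $\tau=0.99$. By Theorem 2, there is a fixed positive effect size that no method can reliably distinguish from zero.

### Example 2: Exact model selection

Suppose that every active group has $z_j\ge s^{-A}$ for a fixed $A>1/2$, and that $\log s\sim\chi\sqrt{\log n}$. Theorem 1 gives $\Pr(\hat S=S)\to1$ uniformly if $\chi^2<\omega/(2A)$. The last assertion of Theorem 2 rules this out for every method if $\chi^2>\omega/(2A-1)$. Exact selection thus breaks down at $s=\exp\{\Theta(\sqrt{\log n})\}$.

### Example 3: Polynomially many groups

Theorem 3 gives the following optimal relative errors for $J=s=\lfloor n^\beta\rfloor$.

| Range of $\beta$ | General $r$ | $r=1/2$ |
|---|---|---|
| $(1/2,1)$ | $r$ | $1/2$ |
| $(1/3,1/2)$ | $r^2/(2-r^2)$ | $1/7$ |
| $(1/4,1/3)$ | $r^3/(4-3r^2)$ | $1/26$ |

By (A3), the sum of the marginal explained variances already has relative error at most $r$. In the first row, no adjustment for correlation improves on this sum in the worst case.

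## Discussion

Below the threshold, each round of adjustment over $s$ groups multiplies the noise by about $\sqrt s$ and reduces the bias by $e^{-\omega}$. The noise starts at $n^{-1/2}$, so about $\log n/\log s$ rounds are available. A squared effect uses rounds on both sides of a quadratic form, which accounts for the factor $1/2$ in $\psi_n$.

The lower bound shows that this restriction belongs to the data and binds every algorithm. It borrows the tridiagonal chain used for lower bounds on first-order optimization [16], and spreads each coordinate of the chain over many weak groups. Its main device is a prior under which the posterior of the factors is exactly a truncated Gaussian. This choice is suggested by the Gaussian description of the spherical spin glass at high temperature [17].

For FAGES, the results show that factors just below a counting cutoff can matter greatly. With polynomially many active groups, no other estimator can repair their omission uniformly.

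Several limitations should be noted. The upper bounds require a linear response and independent Gaussian noise of known variance, which excludes overlapping gene sets. The lower bounds extend to any larger class, but they treat the factors as unknown parameters and concern the worst correlation pattern. The boundary cases $\tau=1$ and $\beta=1/k$ are not settled. The constants are not optimized, and we make no claim about performance at moderate $n$.

## Supplementary information: proofs

### S1. Standard tools

**(T1)** A $\lambda$-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\lambda^2)}$. The extreme singular values of an $n\times p$ standard normal matrix, $n\ge p$, lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. If $\xi$ is centered normal with dimension $O(n)$ and bounded covariance norm, then $|\xi|^2/n$ deviates from its mean by a fixed amount with probability at most $2e^{-cn}$ [18].

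**(T2)** The unit sphere of $\mathbb R^m$ has a subset of at most $9^m$ points such that $\|A\|\le2\max|x^\top Ax|$ over that subset, for every real symmetric $A$ [18].

**(T3)** For a polynomial $\Phi$ of a standard normal vector and $q\ge2$, we have $\|\Phi-\mathrm E\Phi\|_{L^q}\le C\sqrt q\,\||\nabla\Phi|\|_{L^q}$ [19]. For complex $\Phi$ we apply this to the real and imaginary parts.

**(T4)** If $\phi$ is $\lambda$-Lipschitz and $A,A'$ are real symmetric, then $\|\phi(A)-\phi(A')\|_F\le\lambda\|A-A'\|_F$. This follows by expanding in the two eigenbases.

**(T5)** For $a>0$ and $0<w<1$, put
$$\zeta(a,w)=a+\frac1a+w+\frac1w=\frac{(1+aw)(1+w/a)}{w},\qquad \mu(a,w)=\frac{w}{1+w/a}.$$
Let $E$ be $n\times p$ standard normal and $a=\sqrt{p/n}$. The Marchenko–Pastur law [20] for $EE^\top/\sqrt{np}$ has upper edge $a+1/a+2$. It gives
$$\frac1n\operatorname{tr}\Big(\zeta(a,w)-\frac{EE^\top}{\sqrt{np}}\Big)^{-1}=\mu(a,w)+o_P(1).$$
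A subsequence argument makes this uniform over $\Gamma^{-1}\le p/n\le\Gamma$.

Condition (A3) is equivalent to
$$(1-r)P_T\preceq\sum_{j\in T}P_j\preceq(1+r)P_T\qquad(|T|\le N)\tag{4}$$
together with linear independence of the spaces $\mathcal V_j$, $j\in T$. Write $P_Tv=\sum_{j\in T}v_{j,T}$ with $v_{j,T}\in\mathcal V_j$, and put $e=\sigma\varepsilon/\sqrt n$. By (T1) and a union bound over at most $(J+1)^N$ sets, with probability tending to one,
$$|v|\le3,\qquad\max_{|T|\le N}|P_Te|\le C\nu_n .\tag{5}$$
In S2–S4 we condition on a response satisfying (5). The response is independent of the matrices $X_j$.

### S2. The search

**Lemma 1.** *Let $Q_j$ be matrices with $c|P_jx|\le|Q_jx|\le C|P_jx|$ for all $x$. Suppose that, for all disjoint $T,T'$ with $|T|+|T'|\le N$,*
$$\sum_{j\in T'}\big(\hat g_j(T)-|Q_j(I-P_T)v|\big)^2\le\Delta^2,\qquad\sum_{j\in T}\big(\hat z_j(T)-|v_{j,T}|\big)^2\le\Delta^2 .$$
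*Then the output of the search satisfies $|\hat z-z|\le C(\Delta+\nu_n)$.*

*Proof.* Put $\Delta'=\Delta+\nu_n$. At the current set $T$, let $x=(I-P_T)\eta/\sqrt n$. Then $(I-P_T)v-x=e-P_Te$. By (4) and (5), for every $T'$ disjoint from $T$ with $|T'|\le s$,
$$\Big|\Big(\sum_{j\in T'}\hat g_j(T)^2\Big)^{1/2}-\Big(\sum_{j\in T'}|Q_jx|^2\Big)^{1/2}\Big|\le C\Delta'.$$
Since $x=P_{T\cup S}x$ and $P_jx=0$ for $j\in T$, (4) gives $\sum_{j\in S\setminus T}|P_jx|^2\ge(1-r)|x|^2$.

The added set $T'$ has at least as large a sum of squared scores as $S\setminus T$. Using (4) again, we get $|P_{T'}x|\ge c|x|-C\Delta'$. The next residual has squared norm at most $|x|^2-|P_{T'}x|^2$. Hence the residual never grows, and it contracts by a fixed ratio while it exceeds a constant multiple of $\Delta'$. After $\lceil\log^2n\rceil$ rounds, $|x|\le C\Delta'+e^{-c\log^2n}\le C\Delta'$.

For the final set, put $v_{j,T}=0$ when $j\notin T$. Since $|T\cup S|\le N$, (A3) yields
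$$(1-r)\sum_j\big|v_{j,T}-\eta_j/\sqrt n\big|^2\le|P_Te-x|^2\le C\Delta'^2 .$$
The second hypothesis completes the proof. ∎

### S3. Proof of Theorem 1 and of the upper bound in Theorem 3

We have $X_j^\pm=B_j/\sqrt2+E_j^\pm$, where the $E_j^\pm$ are independent and standard normal. With probability tending to one, $\|E_j^+\|\le b\sqrt n$ for all $j$. Condition on such matrices $E_j^+$. Then
$$W_j=H_j+(E_j^-+\mathrm iZ_j')A_j/\sqrt n,\qquad H_j=\frac{B_jA_j}{\sqrt{2n}}=\frac{(X_j^+-E_j^+)A_j}{\sqrt n}.$$
Here $\|A_j\|\le1$, $\|H_j\|\le1+b$, and $H_j$ has column space $\mathcal V_j$. Also $A_j^{-2}\preceq(1+2b^2)I+B_j^\top B_j/n$, so
$$H_jH_j^\top\succeq\frac{B_jB_j^\top}{2n}\Big((1+2b^2)I+\frac{B_jB_j^\top}{n}\Big)^{-1}\succeq c_0P_j .$$
Therefore $\Pi_j=f(H_jH_j^\top)$ satisfies $(1-\kappa)P_j\preceq\Pi_j\preceq P_j$. For $|T|\le N$, the sum $\Pi_T=\sum_{j\in T}\Pi_j$ has the same range as $P_T$, and its nonzero eigenvalues lie in $[\lambda_-,\lambda_+]$.

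**Lemma 2.** *Let $1\le|T|\le N$ and $1\le j\le J$. Let $\hat\Phi=v^\top\hat U v$, where $\hat U$ is a product, in any order, of $k$ copies of $\hat\Pi_T$ and at most two copies of $\hat\Pi_j$. Let $\Phi$ be the same expression with $\Pi_T$ and $\Pi_j$. If $q\ge2$ and $(k+2)q\le n$, then*
$$\|\hat\Phi-\Phi\|_{L^q}\le C^{k+1}|T|^{k/2}\sqrt{q/n}.$$

*Proof.* The joint law of the matrices $E_j^-+\mathrm iZ_j'$ is unchanged when they are multiplied by a unit complex number. Every homogeneous polynomial of positive degree in their entries therefore has mean zero. It follows that $\mathrm E\hat\Pi_T=\Pi_T$ and $\mathrm E\hat\Phi=\Phi$.

Put $w_j=(1+\|W_j\|)^{2d_0}$ and $w_T=(\sum_{j\in T}w_j^2)^{1/2}$. By (T1), $\|w_j\|_{L^n}\le C$, and hence $\|w_T\|_{L^n}\le C\sqrt{|T|}$. We have $\|\hat\Pi_j\|\le Cw_j$. For fixed complex unit vectors $x,x'$, differentiation in the Gaussian entries gives
$$|\nabla(x^\top\hat\Pi_jx')|\le Cw_j/\sqrt n,\qquad|\nabla(x^\top\hat\Pi_Tx')|\le Cw_T/\sqrt n .\tag{6}$$
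The second bound holds because different groups depend on disjoint entries.

By (T3) with $q=n$, $\|x^\top(\hat\Pi_T-\Pi_T)x\|_{L^n}\le C\sqrt{|T|}$. Apply (T2) to the real and imaginary parts of $\hat\Pi_T-\Pi_T$, which are symmetric. A maximum over $9^n$ variables increases the $L^n$ norm by at most a factor 9. Thus $\|\hat\Pi_T\|$ has $L^n$ norm at most $C\sqrt{|T|}$.

By the product rule and (6), $\sqrt n\,|\nabla\hat\Phi|$ is bounded by a constant times a sum of at most $k+2$ products. Each product has $k$ factors of $L^n$ norm at most $C\sqrt{|T|}$ and at most two factors of $L^n$ norm at most $C$. Hölder's inequality and (T3) finish the proof. ∎

*Proof of Theorem 1.* If $L<1$, then $\psi_n(N)\ge c$, and the claim follows from $|z|\le(1-r)^{-1/2}$. Assume $L\ge1$. Then $N\le n^{1/6}$. Also $L=o(\log n)$, because $N\to\infty$.

The roots of $h_L$ lie in $[\lambda_-,\lambda_+]$. Hence the absolute coefficients of $h_L$, and those of $u_L$, sum to at most $(1+1/\lambda_-)^L$. Apply Lemma 2 with $k\le2L$ and $q=(N+1)\log(J+1)+\log n\le Nn^{o(1)}$. Markov's inequality and a union bound over $(T,j)$ show that, with probability $1-O(1/n)$,
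$$\big|\hat g_j(T)^2-|\Pi_jh_L(\Pi_T)v|^2\big|\le\xi,\qquad\big|\hat z_j(T)^2-|\Pi_ju_L(\Pi_T)v|^2\big|\le\xi\tag{7}$$
for all $j$ and all $|T|\le N$, where $\xi=C^{L+1}N^L\sqrt{q/n}$. The case $T=\emptyset$ is the case $k=0$ of the lemma. By the choice of $L$,
$$N\xi\le N^{L+2}n^{-1/2+o(1)}\le n^{-\kappa+o(1)} .$$

It remains to bound the approximation error. First,
$$|h_L(\Pi_T)v-(I-P_T)v|\le6e^{-L\omega_0}.$$
Next, let $\Pi_T^\dagger$ be the pseudoinverse. The vectors $\Pi_j\Pi_T^\dagger v$, $j\in T$, lie in $\mathcal V_j$ and sum to $P_Tv$, so they equal $v_{j,T}$. For $j\in T$ it follows that
$$\Pi_ju_L(\Pi_T)v-v_{j,T}=-\Pi_jh_L(\Pi_T)\Pi_T^\dagger v,\qquad |h_L(\Pi_T)\Pi_T^\dagger v|\le Ce^{-L\omega_0}.$$
By (4), $\sum_j|\Pi_jx|^2\le2|x|^2$ over any set of at most $N$ groups.

Lemma 1 therefore applies with $Q_j=\Pi_j$ and $\Delta=\sqrt{N\xi}+Ce^{-L\omega_0}$. Both $\sqrt{N\xi}$ and $\nu_n$ are polynomially small, whereas $e^{-L\omega_0}=n^{-o(1)}$. Hence
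$$|\hat z-z|\le C\exp\{-(\tfrac12-\kappa)\,\omega_0\log n/\log N\}.$$
Since $\omega_0\to\omega$ as $\kappa\to0$, the theorem follows. ∎

*Upper bound in Theorem 3.* Take $T=\{1,\dots,J\}$ and $\hat R=\operatorname{Re}\,v^\top\{I-h_k(\hat\Pi_T)\}v$. By Lemma 2 with $q=2$, replacing $\hat\Pi_T$ by $\Pi_T$ changes this by $O_P(\sqrt{J^k/n})=o_P(1)$. The resulting quantity differs from $|P_Tv|^2$ by at most $|P_Tv|^2/\cosh k\omega_0$. By (5), $|P_Tv|^2=R+o(1)$. Thus $1/\cosh k\omega_0$ is attainable for every $\kappa$, and we let $\kappa\to0$. ∎

### S4. Proof of Theorem 4

The first step is a uniform version of the known separation of singular values [3].

**Lemma 3.** *Let $B$ be $n\times p$ with $\Gamma^{-1}\le p/n\le\Gamma$, rank $K_0=o(n)$, and strengths at least $\tau_1>1$. Let $E$ be standard normal. Fix $w\in(1/\tau_1,1)$ and put $d^*=(np)^{1/4}\zeta(\sqrt{p/n},w)^{1/2}$. For large $n$, with probability at least $1-e^{-cn}$, we have $\|E\|\le(1-c)d^*$ and exactly $K_0$ singular values of $B+E$ exceed $d^*$.*

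*Proof.* The norm bound follows from (T1). Weyl's inequality then shows that at most $K_0$ singular values exceed $d^*$.

For the other direction, write $a=\sqrt{p/n}$ and $\zeta=\zeta(a,w)$. Let
$$\mathbf E=(np)^{-1/4}\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},$$
and define $\mathbf B$ in the same way. Put $\mathbf G=(\sqrt\zeta-\mathbf E)^{-1}$. For small $c$, outside an event of exponentially small probability, $\mathbf G=\phi(\mathbf E)$ with $\phi(x)=1/\{\sqrt\zeta-\min(x,\sqrt\zeta-c)\}$. Orthogonal invariance and (T5) give
$$\mathrm E\phi(\mathbf E)=\operatorname{diag}(\rho_1I_n,\rho_2I_p)+o(1),\qquad\rho_1=\sqrt\zeta\,\mu(a,w),\quad\rho_2=\sqrt\zeta\,\mu(1/a,w),$$
and $\rho_1\rho_2=w$.

Let $Q=\operatorname{diag}(U,V)$ contain the left and right singular vectors of $B$, and put $A=Q^\top\mathbf GQ$. For any fixed $\iota>0$, (T4), (T1) and (T2) in dimension $2K_0$ give $\|A-\operatorname{diag}(\rho_1I,\rho_2I)\|\le\iota$, again outside an exponentially small event.

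For $u\in\mathbb R^{K_0}$, set $\tilde u=(\sqrt{\rho_1}u,\sqrt{\rho_2}u)$ and $x=\mathbf GQA^{-1}\tilde u$. Then $Q^\top x=\tilde u$, so
$$x^\top(\sqrt\zeta-\mathbf E)x=\tilde u^\top A^{-1}\tilde u\le(2+C\iota)|u|^2,\qquad x^\top\mathbf Bx\ge2\sqrt{w\tau_1}\,|u|^2 .$$
For small $\iota$, the matrix $\mathbf B+\mathbf E-\sqrt\zeta$ is thus positive definite on a subspace of dimension $K_0$. ∎

*Proof of Theorem 4.* Put $\alpha=w=\tau^{-1/3}$ and use the split
$$X_j^+=\sqrt\alpha X_j+\sqrt{1-\alpha}\,Z_j,\qquad X_j^-=\sqrt{1-\alpha}\,X_j-\sqrt\alpha Z_j .$$
The noise matrices $E_j^\pm$ are independent and standard normal. With probability tending to one, Lemma 3 applies to every $X_j^+$ with $\tau_1=\alpha\tau$. Condition on such matrices.

Let $\hat U_j\hat D_j\hat V_j^\top$ be the part of the singular value decomposition of $X_j^+$ above $d_j^*$. Define
$$Y_j=X_j^-\hat V_j\hat D_j^{-1}=M_j+E_j^-\hat V_j\hat D_j^{-1},$$
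where
$$M_j=\sqrt{1-\alpha}\,B_j\hat V_j\hat D_j^{-1}=\sqrt{(1-\alpha)/\alpha}\,\big(\hat U_j-E_j^+\hat V_j\hat D_j^{-1}\big).$$
Since $\|E_j^+\hat V_j\hat D_j^{-1}\|\le1-c$, the $K_j$ singular values of $M_j$ lie in $[c,C]$, and its columns span $\mathcal V_j$. By (A3), the concatenation $M_T$ also has singular values in $[c,C]$ when $|T|\le N$.

Put $\hat\Sigma_T=Y_T^\top Y_T-n\operatorname{diag}(\hat D_j^{-2})_{j\in T}$ and $\hat\theta=\hat\Sigma_T^{-1}Y_T^\top v$. Use the scores
$$\hat g_j(T)=|Y_j^\top(v-Y_T\hat\theta)|,\qquad\hat z_j(T)=(\hat\theta_j^\top\hat\Sigma_{\{j\}}\hat\theta_j)^{1/2}.\tag{8}$$
Groups with no retained component have score zero.

The matrices $E_j^-\hat V_j$ are independent and standard normal, and $\|\hat D_j^{-1}\|\le n^{-1/2}$. Apply (T1) to their concatenation and to its projection onto the span of $M_T$ and $v$. A union bound gives, with probability tending to one,
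$$\|\hat\Sigma_T-M_T^\top M_T\|+|Y_T^\top v-M_T^\top v|\le C\nu_n\qquad\text{for all }|T|\le N .\tag{9}$$
Thus $\hat\theta$ is within $C\nu_n$ of $\theta=(M_T^\top M_T)^{-1}M_T^\top v$. Moreover $|\theta|\le C$ and $M_j\theta_j=v_{j,T}$.

Applying (9) to $T\cup T'$ shows that $Y_{T'}^\top(v-Y_T\hat\theta)$ is within $C\nu_n$ of $M_{T'}^\top(I-P_T)v$. Also $\hat z_j(T)=\{1+O(\nu_n)\}|M_j\hat\theta_j|$. Lemma 1 therefore applies with $Q_j=M_j^\top$ and $\Delta=C\nu_n$. If $J=s$, take $T=\{1,\dots,J\}$ to obtain $\hat\theta^\top\hat\Sigma_T\hat\theta=|P_Tv|^2+O(\nu_n)=R+O(\nu_n)$. ∎

### S5. Two indistinguishable models

Fix $\tau<1$ and $\varrho\in(0,r)$, and put $\omega_1=\operatorname{arcosh}(1/\varrho)$. Fix $\iota>0$ so small that
$$\frac{1+\varrho+\iota}{1-\iota}\le1+r,\qquad\frac{1-\varrho-\iota}{1+\iota}\ge1-r .$$

**The chain.** Let $k\ge1$. Put $\pi_0=\pi_k=1/2$ and $\pi_\ell=1$ for $0<\ell<k$. Let $\Xi$ be the symmetric tridiagonal matrix indexed by $0,\dots,k$, with unit diagonal and
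$$\Xi_{\ell,\ell+1}=-\frac{\varrho}{2\sqrt{\pi_\ell\pi_{\ell+1}}}.$$
The matrix $(I-\Xi)/\varrho$ is similar to the transition matrix of a reflecting random walk. Hence the spectrum of $\Xi$ lies in $[1-\varrho,1+\varrho]$. Direct substitution gives
$$(\Xi^{-1})_{\ell k}=\frac{\sqrt{2\pi_\ell}\,\cosh\ell\omega_1}{\tanh\omega_1\,\sinh k\omega_1}.\tag{10}$$
Let $\theta^\pm=\Xi^{-1}(\mathsf e_k\pm\mathsf e_0)$, where $\mathsf e_\ell$ denotes a coordinate vector.

**The groups.** Arrange $s_0=\sum_\ell m_\ell\le s$ groups in layers $0,\dots,k$ of sizes $m_0,\dots,m_k$. Each has one factor, so $B_j=F_j\Lambda_j^\top$ with vectors $F_j,\Lambda_j$. All other groups have $B_j=0$ and can be ignored.

Let $O$ be the $s_0\times(k+1)$ matrix whose columns are the layer indicators, scaled to unit length. Put $\Sigma=I+O(\Xi-I)O^\top$. This matrix has unit diagonal and spectrum in $[1-\varrho,1+\varrho]$. Define
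$$\Omega=\Big\{(F,\Lambda):\ \big\|(F_j^\top F_{j'}/n)_{j,j'}-\Sigma\big\|\le\iota,\quad\tau\le\frac{|F_j|^2|\Lambda_j|^2}{\sqrt{np_j}}\le1\ \text{ for all }j\Big\}.$$

**The responses.** Let $\bar F_\ell=m_\ell^{-1/2}\sum_{j\in\text{layer }\ell}F_j$ and $c_1=(1-\varrho)/4$. Set
$$y^\pm=c_1\sum_\ell\theta^\pm_\ell\bar F_\ell+\sigma_\pm\varepsilon,\qquad\sigma_\pm^2=\tfrac12\mp2c_1^2(\Xi^{-1})_{0k}\in[\tfrac38,\tfrac58].\tag{11}$$
On $\Omega$, condition (A3) holds by the choice of $\iota$, and $R\le2c_1^2|\theta^\pm|^2\le1/4$. Both models therefore belong to $\mathcal P_n$.

**Proposition.** *There are constants $m_*$ and $C_*$, not depending on $k$ or $n$, with the following property. If*
$$\min_\ell m_\ell\ge m_*,\qquad s_0=o(n),\qquad n\prod_{\ell=0}^k\frac{C_*}{m_\ell}\to0,$$
*then there is a prior on $\Omega$ under which the laws of $(X,y^+)$ and $(X,y^-)$ have total variation distance $o(1)$. Here $X=(X_1,\dots,X_J)$.*

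*Proof.*

**Step 1: the prior.** Fix $t\in(\tau,1)$. Put $a_j=\sqrt{p_j/n}$, $\zeta_j=\zeta(a_j,t)$, $c_2=(t+1/t-2)/2$ and $G_j=X_jX_j^\top/\sqrt{np_j}$. Define
$$\phi_j(x)=\frac1{\zeta_j-\min(x,\zeta_j-c_2)},\qquad\mu_j=\frac1n\,\mathrm E\operatorname{tr}\phi_j\Big(\frac{E_jE_j^\top}{\sqrt{np_j}}\Big),\qquad\mathcal C_j=\frac{\phi_j(G_j)}{\mu_j}.$$
By (T5), $\mu_j=\mu(a_j,t)+o(1)$ uniformly in $j$. We always have $cI\preceq\mathcal C_j\preceq CI$. The map $X_j\mapsto\mathcal C_j$ is $C/\sqrt n$-Lipschitz in Frobenius norm. To see this, apply (T4) to $x\mapsto\phi_j(x^2)$ and the symmetric block matrix formed from $X_j$ as in Lemma 3.

Define the quadratic form
$$\mathcal Q=\sum_{j,j'}(\Sigma^{-1})_{jj'}F_j^\top F_{j'}+\sum_j\Big\{(\mu_j\zeta_j-1)|F_j|^2+\frac{\sqrt{np_j}}{\mu_j}|\Lambda_j|^2\Big\}.$$
Give $(F,\Lambda)$ the prior density proportional to
$$\mathbf 1_\Omega\exp\Big\{\tfrac12\sum_j|F_j|^2|\Lambda_j|^2-\tfrac12\mathcal Q\Big\}.$$
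This prior is proper, since $\Omega$ is compact with nonempty interior. Its quartic term cancels the quartic term of the likelihood. The posterior given $X$ is therefore the normalized restriction to $\Omega$ of
$$\exp\Big\{\sum_jF_j^\top X_j\Lambda_j-\tfrac12\mathcal Q\Big\}.\tag{12}$$
Whenever (12) is integrable over the whole space, let $\mathcal N_X$ be the centered Gaussian law that it defines.

**Step 2: a typical event.** Let $\bar{\mathcal C}_\ell$ be the average of $\mathcal C_j$ over layer $\ell$. Let $\mathcal A$ be the event on which:

- (i) $\|G_j\|\le\zeta_j-c_2$ for all $j$;
- (ii) $\|\bar{\mathcal C}_\ell-I\|\le C_1/\sqrt{m_\ell}$ for all $\ell$;
- (iii) $n^{-1}\operatorname{tr}\mathcal C_j$ and $n^{-1}\operatorname{tr}(\mathcal C_j\mathcal C_{j'})$ are within $n^{-1/2}$ of 1 for all $j\ne j'$.

We claim that $\Pr(\mathcal A)\to1$ uniformly over $(F,\Lambda)\in\Omega$, with $C_1$ not depending on $m_*$.

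For (i), write $B_j=d\,x_0x_0'^\top$ with unit vectors $x_0,x_0'$ and $d\le(np_j)^{1/4}$. The Sudakov–Fernique inequality [21] says that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. It gives
$$\mathrm E\|X_j\|\le\mathrm E\max_{|x|=|x'|=1}\big(x^\top B_jx'+g^\top x+g'^\top x'\big),$$
where $g,g'$ are independent standard normal vectors. Put $\alpha=|x^\top x_0|$ and $\alpha'=|x'^\top x_0'|$. Then
$$g^\top x\le|g^\top x_0|+(|g|-\sqrt n)_++\sqrt n\,(1-\alpha^2/2),$$
and similarly for $g'$. Also $d\alpha\alpha'\le(\sqrt n\,\alpha^2+\sqrt{p_j}\,\alpha'^2)/2$. Hence $\mathrm E\|X_j\|\le\sqrt n+\sqrt{p_j}+4$. Since $\zeta_j-c_2=a_j+1/a_j+2+c_2$, (i) follows from (T1).

For (ii), invariance under orthogonal maps that fix $F_j$ gives
$$\mathrm E\,\mathcal C_j=\alpha_jI+\beta_jF_jF_j^\top/|F_j|^2,\qquad|\beta_j|\le C .$$
The singular values of $X_j$ and $E_j$ interlace, and $\phi_j$ is bounded and monotone. So $\mathrm E\operatorname{tr}\mathcal C_j=n+O(1)$, and $\alpha_j=1+O(1/n)$. By (4), $\|\mathrm E\bar{\mathcal C}_\ell-I\|\le C/n+C/m_\ell$. For a unit vector $x$, the function $x^\top\bar{\mathcal C}_\ell x$ is $C/\sqrt{nm_\ell}$-Lipschitz. For large $C_1$, (T1) and (T2) give (ii) with failure probability at most $e^{-n}$ per layer.

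For (iii), let $H$ be fixed with $\|H\|\le C$. Then $n^{-1}\operatorname{tr}(\mathcal C_jH)$ is $C/n$-Lipschitz and has mean $n^{-1}\operatorname{tr}H+O(1/n)$. Apply (T1) first with $H=I$, and then conditionally with $H=\mathcal C_{j'}$. All failure probabilities are exponentially small in $n$, so a union bound proves the claim.

**Step 3: the Gaussian law.** Fix $X\in\mathcal A$. Stack the $F_j$ into one vector, and let matrices indexed by groups or layers act through their Kronecker product with $I_n$. Write $\mathcal C=\operatorname{diag}(\mathcal C_j)$ and $\bar{\mathcal C}=O^\top\mathcal CO=\operatorname{diag}(\bar{\mathcal C}_\ell)$.

Integrate the loadings out of (12). By (i), the precision matrix of $F$ is
$$\Sigma^{-1}-I+\operatorname{diag}\{\mu_j(\zeta_j-G_j)\}=\mathcal C^{-1}+O(\Xi^{-1}-I)O^\top .$$
Thus the law of $F$ is $\mathcal N(0,\mathcal C)$, reweighted by a function of $\bar F=O^\top F$ alone.

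Put $\mathcal D=\bar{\mathcal C}^{-1}-I$. For large $m_*$, its diagonal blocks satisfy
$$\|\mathcal D_\ell\|\le2C_1/\sqrt{m_\ell}\le1/6 .\tag{13}$$
The precision matrix of $\bar F$ is $\Xi^{-1}+\mathcal D\succeq I/3$, so $\mathcal N_X$ exists. The reweighting does not change the conditional law of $F$ given $\bar F$. Consequently
$$\Psi:=\operatorname{Cov}(\bar F)=(\Xi^{-1}+\mathcal D)^{-1},\qquad\operatorname{Cov}(F)=\mathcal C+\mathcal CO\,\bar{\mathcal C}^{-1}(\Psi-\bar{\mathcal C})\bar{\mathcal C}^{-1}O^\top\mathcal C .\tag{14}$$

**Step 4: the restriction to $\Omega$ is negligible.** In this step, expectations are under $\mathcal N_X$. The symbol $\approx$ means that the difference has operator norm at most $Cm_*^{-1/2}+o(1)$. By (ii), (13) and (14),
$$\operatorname{Cov}(F)\approx\mathcal C+\mathcal C(\Sigma-I)\mathcal C .$$
Since $\Sigma-I$ has zero diagonal, $\operatorname{Cov}(F_j)\approx\mathcal C_j$.

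Taking normalized traces of the $n\times n$ blocks does not increase the operator norm. The entries of $\Sigma-I$ all have one sign, so the entrywise relative errors from (iii) contribute at most $Cn^{-1/2}$ in operator norm. Hence
$$\mathrm E(F_j^\top F_{j'}/n)_{j,j'}\approx\Sigma .$$

Given $F$, the vector $\Lambda_j$ is normal with mean $\mu_jX_j^\top F_j/\sqrt{np_j}$ and covariance $\mu_jI/\sqrt{np_j}$. We have $G_j\mathcal C_j=\zeta_j\mathcal C_j-I/\mu_j$ and $\mu_j\zeta_j=1+a_jt+o(1)$. Therefore
$$\mathrm E|\Lambda_j|^2\approx a_j\mu_j+\frac{\mu_j^2}{a_j}\cdot\frac{\operatorname{tr}(G_j\mathcal C_j)}n\approx\mu_j(a_j+t)\approx a_jt .$$

The vectors $\sqrt n\Lambda_j$, and the vectors $\sum_jx_jF_j$ with $|x|=1$, are centered normal with bounded covariance norm. By (T1), (T2) and $s_0=o(n)$, the factor Gram matrix and all the $|\Lambda_j|^2$ are within any fixed distance of their means with probability tending to one. The strengths are then close to $na_jt/\sqrt{np_j}=t\in(\tau,1)$. For a large enough constant $m_*$, we conclude that $\mathcal N_X(\Omega)\to1$ uniformly on $\mathcal A$. The posterior is thus within $o(1)$ of $\mathcal N_X$ in total variation.

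**Step 5: comparison of the responses.** When $F$ is drawn from $\mathcal N_X$, the response $y^\pm$ is centered normal with covariance
$$\mathcal S_\pm=\sigma_\pm^2I+c_1^2(\mathsf e_k\pm\mathsf e_0)^\top\Xi^{-1}\Psi\,\Xi^{-1}(\mathsf e_k\pm\mathsf e_0).$$
By (13) and (14),
$$\Xi^{-1}\Psi\,\Xi^{-1}=\Xi^{-1}+\sum_{i\ge0}(-1)^{i+1}\mathcal D(\Xi\mathcal D)^i .$$
Let $\Upsilon$ be the $(0,k)$ block of the series. The choice of $\sigma_\pm$ in (11) cancels the contribution of $\Xi^{-1}$, so
$$\mathcal S_+-\mathcal S_-=2c_1^2(\Upsilon+\Upsilon^\top).$$

The matrix $\Xi$ is tridiagonal with entries bounded by 1, and $\mathcal D$ is block diagonal. The $i$th term of $\Upsilon$ is therefore a sum over at most $3^i$ walks from layer $0$ to layer $k$. Each walk contributes $i+1$ factors $\mathcal D_\ell$ and visits every layer. By (13),
$$\|\Upsilon\|\le\sum_{i\ge k}3^i\,6^{-(i-k)}\prod_{\ell=0}^k\frac{2C_1}{\sqrt{m_\ell}}\le\prod_{\ell=0}^k\frac{6C_1}{\sqrt{m_\ell}} .$$
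With $C_*=36C_1^2$, this gives $\|\mathcal S_+-\mathcal S_-\|_F^2\le Cn\prod_\ell(C_*/m_\ell)\to0$.

Since $\mathcal S_\pm\succeq\frac38I$, the Kullback–Leibler divergence between the two Gaussian laws is at most $C\|\mathcal S_+-\mathcal S_-\|_F^2$. By Pinsker's inequality and Step 4, the true conditional laws of $y^+$ and $y^-$ given $X$ are within $o(1)$ in total variation, uniformly on $\mathcal A$. The law of $X$ is the same in both models, and $\Pr(\mathcal A)\to1$. ∎

### S6. Proof of Theorem 2 and of the lower bound in Theorem 3

*Proof of Theorem 2.* Choose $\varrho<r$ with $\omega_1<(1+\gamma)\omega$, and take $m_*$ to be an integer. Put
$$m=\Big\lfloor\frac{\min(s,\sqrt n)}{\log n}\Big\rfloor,\qquad L_1=\Big\lceil\frac{\log n}{2\log(m/C_*)}\Big\rceil+1,\qquad k=2L_1 .$$
Give the middle layer $m_*$ groups and every other layer $m$ groups. Since $m\to\infty$, we have $L_1=o(\log n)$, so $s_0\le\min(s,\sqrt n)$ for large $n$. Also $n(C_*/m)^{2L_1}\le(C_*/m)^2\to0$. The Proposition therefore applies.

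By (10) and the symmetry of the chain,
$$\theta_\ell^+=\frac{\sqrt{2\pi_\ell}\,\cosh(\ell-L_1)\omega_1}{\tanh\omega_1\,\sinh L_1\omega_1},\qquad\theta_\ell^-=\frac{\sqrt{2\pi_\ell}\,\sinh(\ell-L_1)\omega_1}{\tanh\omega_1\,\cosh L_1\omega_1}.$$
Thus $\theta^-_{L_1}=0$, and every other entry of $\theta^\pm$ is at least $e^{-L_1\omega_1}$ in absolute value.

A group in layer $\ell$ has effect $c_1|\theta_\ell^\pm||F_j|/\sqrt{nm_\ell}$. A fixed group $j_0$ in the middle layer is therefore inactive under $y^-$ and has effect at least $ce^{-L_1\omega_1}$ under $y^+$. In both models, every active group has effect at least $ce^{-L_1\omega_1}/\sqrt s$.

If $s\le\sqrt n$, then $\log(m/C_*)\sim\log s$, so $e^{-L_1\omega_1}\ge c\,\psi_n(s)^{1+\gamma}$. If $s>\sqrt n$, then $L_1$ is bounded and the same inequality holds. Hence, for a small enough constant in $\underline\delta_n$, a successful selector must include $j_0$ under $y^+$ and exclude it under $y^-$. By the Proposition, its two prior-averaged failure probabilities sum to at least $1-o(1)$. ∎

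*Lower bound in Theorem 3.* Use $k+1$ layers of size $m=\lfloor J/(k+1)\rfloor$. Then $s_0=o(n)$ and $n/m^{k+1}\to0$, so the Proposition applies. Put $\rho_*=1/\cosh k\omega_1$. By (10),
$$\theta^{\pm\top}\Xi\,\theta^\pm=2(\Xi^{-1})_{kk}(1\pm\rho_*),\qquad(\Xi^{-1})_{kk}\ge1 .$$
On $\Omega$, the explained variances of the two models are therefore
$$R_\pm=R_0(1\pm\rho_*)\{1+O(\iota)\},\qquad R_0=2c_1^2(\Xi^{-1})_{kk}\ge2c_1^2 .$$

Let $\rho<1/\cosh k\omega$, and choose $\varrho$ close enough to $r$ that $\rho_*>\rho$. Then
$$(1+\rho_*)(1-\rho)-(1-\rho_*)(1+\rho)=2(\rho_*-\rho)>0 .$$
For small $\iota$, every possible value of $(1-\rho)R_+$ exceeds every possible value of $(1+\rho)R_-$ by a fixed positive amount. An estimator with relative error $\rho$ would distinguish the two models with probability tending to one. This contradicts the Proposition. ∎

## References

[1] Yang Y. 2026. Factor-augmented group effect selection with application to gene set analysis. *Statistics Innovation* 3:e007

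[2] Baik J, Ben Arous G, Péché S. 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *The Annals of Probability* 33:1643–1697

[3] Benaych-Georges F, Nadakuditi RR. 2012. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* 111:120–135

[4] Onatski A. 2012. Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics* 168:244–258

[5] Bai J, Ng S. 2023. Approximate factor models with weaker loadings. *Journal of Econometrics* 235:1893–1916

[6] Liao Y, Tong X, Wang W, Xiu D. 2026. Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448

[7] Giglio S, Xiu D, Zhang D. 2025. Test assets and weak factors. *The Journal of Finance* 80:259–319

[8] Hou W, Gao Z, Tsay RS. 2026. Supervised factor-augmented matrix regression with weak factors. arXiv:2611.08941

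[9] Zhu Y. 2019. How well can we learn large factor models without assuming strong factors? arXiv:1910.10382

[10] Kong W, Valiant G. 2018. Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31. arXiv:1805.01626

[11] Rasines DG, Young GA. 2023. Splitting strategies for post-selection inference. *Biometrika* 110:597–614

[12] Novick SJ, Stefanski LA. 2002. Corrected score estimation via complex variable simulation extrapolation. *Journal of the American Statistical Association* 97:472–481

[13] Golub GH, Varga RS. 1961. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik* 3:147–168

[14] Wang J, Kwon S, Shim B. 2012. Generalized orthogonal matching pursuit. *IEEE Transactions on Signal Processing* 60:6202–6216

[15] Eldar YC, Mishali M. 2009. Robust recovery of signals from a structured union of subspaces. *IEEE Transactions on Information Theory* 55:5302–5316

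[16] Nesterov Y. 2004. *Introductory lectures on convex optimization*. Boston: Kluwer

[17] Kosterlitz JM, Thouless DJ, Jones RC. 1976. Spherical model of a spin-glass. *Physical Review Letters* 36:1217–1220

[18] Vershynin R. 2018. *High-dimensional probability*. Cambridge: Cambridge University Press

[19] Pisier G. 1986. Probabilistic methods in the geometry of Banach spaces. In *Probability and analysis*, Lecture Notes in Mathematics 1206:167–241

[20] Bai Z, Silverstein JW. 2010. *Spectral analysis of large dimensional random matrices*. 2nd edition. New York: Springer

[21] Adler RJ, Taylor JE. 2007. *Random fields and geometry*. New York: Springer
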